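# Discrete least squares with uniform random evaluations and linear scaling: dimension-independent bounds in total degree spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unweighted least-squares approximation by polynomials of total degree $k$ on $[-1,1]^d$, from $n$ independent uniformly distributed points. Let $m$ be the dimension of the polynomial space. Chkifa, Cohen, Migliorati, Nobile and Tempone proved stability when $n$ is of order $m^2$ up to a logarithm, and derived the rate $\exp(-\alpha n^{1/(2d+1)})$ for elliptic PDEs with random inclusions. They observed faster convergence with $n$ proportional to $m$, and left this unexplained.

We prove that $n\ge C_0m$ points give a stability constant whose root mean square is at most $e^{Ck}$, for all $d$ and $k$, with absolute constants $C_0$ and $C$. In this range the logarithm of the stability constant is of order $k(m/n)^{1/d}$, up to absolute factors and an additive term $O(\ln n)$. Consider exact evaluations of a Hilbert-valued function whose Legendre coefficients are bounded by $e^{-g|\nu|}$. If $g$ exceeds an absolute threshold, one oversampling ratio gives exponential convergence in every dimension. For every $g>0$, a suitable degree gives the rate $\exp(-c\,g\min\{g,1\}\,d\,n^{1/d})$, with a prefactor exponential in $d$. For $g\ge1$ this exponent is optimal for the class, up to an absolute factor.

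**Keywords:** polynomial approximation, least squares, random sampling, Remez inequality, parametric PDEs.

**AMS classification:** 41A10, 41A17, 41A25, 60B20, 65N35.

## 1 Introduction

A recurring task in uncertainty quantification is to approximate the solution map $y\mapsto u(y)$ of a parametric equation such as
$$-\operatorname{div}(a\nabla u)=f,\qquad a(x,y)=\bar a(x)+\sum_{j=1}^d y_ja_j(x). \tag{1}$$
The solution lies in a Hilbert space $X$, and the parameter follows the uniform probability measure $\rho$ on $\Gamma=[-1,1]^d$. We write $\|\cdot\|$ for the norm of $L^2(\Gamma,X,\rho)$, and $L_\nu$ for the orthonormal Legendre polynomials.

Suppose that the $a_j$ are supported on disjoint inclusions. In the isotropic case, the estimates of [3] place $u$, after normalization, in the class
$$\mathcal U_g:=\Big\{u=\sum_\nu u_\nu L_\nu:\ \|u_\nu\|_X\le e^{-g|\nu|}\Big\},\qquad g>0.$$
The natural approximation space is then the space $\mathbb P_k$ of polynomials of total degree at most $k$. Its index set is $\Lambda=\{|\nu|\le k\}$ and its dimension is $m=\binom{k+d}{d}$.

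Let $y^1,\dots,y^n$ be independent with law $\rho$, where $n\ge m$, and put $\|v\|_n^2=\frac1n\sum_i\|v(y^i)\|_X^2$. The least-squares approximation $\Pi_k^nu$ minimizes $\|u-v\|_n$ over $X\otimes\mathbb P_k$. Its stability constant is
$$S=S_n:=\max_{0\neq p\in\mathbb P_k}\frac{\|p\|}{\|p\|_n}=\lambda_{\min}(\mathbf G)^{-1/2},$$
where $\mathbf G$ is the empirical Gram matrix of the Legendre basis.

Building on [2], the authors of [1] show that $S\le\sqrt2$ with high probability when $n/\ln n\ge Cm^2$. Their result holds for any downward closed index set in any dimension. For the inclusion problem, Theorem 2 of [1] bounds the mean square error of a truncated estimator by a multiple of
$$\exp\big(-\alpha(d,g)\,n^{1/(2d+1)}\big). \tag{2}$$
Their experiments converge much faster with $n=3m$ or $n=10m$, and they point out the lack of a theory for this linear scaling.

Later work reached log-linear and linear budgets by changing the sampling distribution and introducing weights [4, 5]. For uniform samples, Adcock and Brugiapaglia [6] obtained near-optimal algebraic rates in infinite dimension, using spaces on which the method is stable.

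Below the stability threshold, the closest results are univariate. For equispaced points, Coppersmith and Rivlin [7] found the growth $\exp(\Theta(k^2/n))$ of polynomials bounded on the grid. Exponential convergence then forces exponential ill-conditioning [8], although least squares can still converge [9]. Xu and Zhang [10] proved instability for random points on an interval.

Our objective is a theory of linear scaling whose constants, like those in the stability result of [1], do not depend on the dimension. The main estimate is
$$n\ge C_0m\quad\Longrightarrow\quad \mathbb E(S^4)\le e^{Ck},\qquad d,k\ge1. \tag{3}$$

If $C$ may depend on $d$, then (3) follows from a Remez inequality and a standard sampling argument. That route cannot give an absolute constant. For $k=d$, the $L^2$ norm of $(y_1+\dots+y_d)^k$ exceeds the median of its modulus by a factor $(ck)^{k/2}$. We therefore first construct an auxiliary weight for which all but an exponentially small fraction of the empirical eigenvalues are controlled. The Remez inequality is applied only to the remaining directions. The weight is used in the proof and does not enter the method.

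In §2 we give two results on general spaces. We prove (3) in §3, and in §4 we determine how $S$ depends on $n/m$. In §5 we replace the exponent $n^{1/(2d+1)}$ in (2) by $n^{1/d}$, with explicit dependence on $d$ and $g$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Numbered constants are absolute and fixed.

## 2 Discrete least squares in general spaces

Expanding in an orthonormal basis of $X$ shows that $\|v\|\le S\|v\|_n$ on $X\otimes\mathbb P_k$. Since $\Pi_k^n$ is an orthogonal projection for $\|\cdot\|_n$, and $S\ge1$, we have
$$\|u-\Pi_k^nu\|\le 2S\inf_{v\in X\otimes\mathbb P_k}\|u-v\|_{L^\infty(\Gamma,X)}. \tag{4}$$

For $n\ge n_0\geq m$, split the sample into $\lfloor n/n_0\rfloor$ blocks of size $n_0$ and a remainder. Then $S_n^{-2}$ is at least half the average of $S^{-2}$ over the blocks. By convexity,
$$\mathbb E(S_n^r)\le2^{r/2}\,\mathbb E(S_{n_0}^r),\qquad r>0. \tag{5}$$

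The first lemma is a sample compression argument in the sense of [11].

**Lemma 1.** *Let $V$ be a $D$-dimensional space of functions on a probability space with measure $\mu$, whose nonzero elements vanish only on null sets. Draw $N\ge D$ independent points $y^i$, and let $0<\varepsilon<1$. With probability at least $1-\binom ND(1-\varepsilon)^{N-D}$, there is a set $E$ with $\mu(E)\ge1-\varepsilon$ such that*
$$\sup_E|p|\le D\max_i|p(y^i)|,\qquad p\in V.$$

**Proof:** Almost surely, each set $I$ of $D$ sample points has a Lagrange basis $(\ell_i)_{i\in I}$. The stated inequality holds on $E_I=\{\max_i|\ell_i|\le1\}$. If $I$ maximizes the modulus of the interpolation determinant, Cramer's rule shows that $E_I$ contains the whole sample. For fixed $I$, the probability that $\mu(E_I)<1-\varepsilon$ and that $E_I$ contains the other points is at most $(1-\varepsilon)^{N-D}$. A union bound concludes. ∎

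The second lemma counts small eigenvalues without logarithmic oversampling. It uses the leave-one-out resolvent identity of random matrix theory, as in [12].

**Lemma 2.** *Let $x,x',x_1,\dots,x_N$ be i.i.d. vectors in $\mathbb R^m$, with $m\le N$, $|x|^2\le N/4$ and $\Sigma:=\mathbb E(xx^T)\preceq I$. Suppose that, for some $0<\lambda\le1$,*
$$\operatorname{tr}(I-\Sigma)\le\lambda N,\qquad \mathbb E\langle x,x'\rangle^4\le\lambda^{14}N^3.$$
*Then, with probability at least $1-e^{-2\lambda^2N}$, the matrix $\mathbf A=\frac1N\sum_ix_ix_i^T$ has at most $7\lambda N$ eigenvalues in $[0,\lambda]$.*

**Proof:** Put $z_i=x_i/\sqrt N$, $z=z_N$ and $R=(\mathbf A+\lambda I)^{-1}$. Let $R_0$ be the same resolvent with $z_N$ omitted, and let $M=\mathbb E(R_0)$. We first show that
$$\mathbb E\big(z^T(R_0-M)z\big)^2\le\lambda^4. \tag{6}$$

Equip the symmetric matrices with the Frobenius inner product. The left side of (6) equals $\operatorname{tr}(\mathcal C\mathcal T)$, where $\mathcal C$ is the covariance operator of $R_0$ and $\mathcal T=\mathbb E(zz^T\otimes zz^T)$. We have
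$$\|\mathcal T\|_{HS}^2=N^{-4}\,\mathbb E\langle x,x'\rangle^4\le\lambda^{14}/N,\qquad \operatorname{tr}\mathcal C\le N/\lambda^2.$$

The Efron–Stein inequality [13] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$-th of the independent variables. Let $R'$ be $R_0$ with $z_1$ also omitted. For symmetric $B$, the Sherman–Morrison formula gives
$$\operatorname{Var}\operatorname{tr}(BR_0)\le N\,\mathbb E(z_1^TR'BR'z_1)^2\le N\,\mathbb E|R'BR'z_1|^2\le\lambda^{-4}\|B\|_F^2.$$
Thus $\|\mathcal C\|\le\lambda^{-4}$, and $\|\mathcal C\|_{HS}^2\le\|\mathcal C\|\operatorname{tr}\mathcal C\le N\lambda^{-6}$. The Cauchy–Schwarz inequality yields (6).

Next, $R(\mathbf A+\lambda I)=I$ and $\operatorname{tr}(MR)\ge0$. By exchangeability,
$$\frac{\operatorname{tr}M}N\ge\mathbb E(z^TMRz)=\mathbb E\,\frac{z^TMR_0z}{1+z^TR_0z}.$$
Put $h=z^TMz$. The numerator is bounded by $\lambda^{-2}$ in modulus. By (6), replacing the denominator by $1+h$ changes the expectation by at most $1$. We can then average over $R_0$, which is independent of $z$. Since $|Mz|^2\ge4h^2$, we get
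$$\frac{\operatorname{tr}M}N\ge\mathbb E\,\frac{|Mz|^2}{1+h}-1\ge4(\mathbb Eh-1)-1.$$

Moreover $\mathbb Eh=\operatorname{tr}(M\Sigma)/N\ge\operatorname{tr}M/N-1$. Hence $\operatorname{tr}M\le3N$.

The number of eigenvalues in $[0,\lambda]$ is at most $2\lambda\operatorname{tr}R\le2\lambda\operatorname{tr}R_0$, so its mean is at most $6\lambda N$. By interlacing, replacing one vector changes this number by at most one. The bounded differences inequality [13] bounds the probability of an excess $\lambda N$ by $e^{-2\lambda^2N}$. ∎

## 3 Linear scaling in total degree spaces

In §3 and §4 we assume $k\ge1$ and set $\delta:=\min\{k,d\}$. Note that $m\ge2^\delta$, and that absolute constants can be absorbed into $C^k$.

### 3.1 Remez inequalities

We use two known inequalities for a polynomial $p$ of total degree at most $k$.

- Brudnyi and Ganzburg [14]: if $K\subset\mathbb R^d$ is a convex body and $E\subset K$ has relative volume at least $1-v$, with $0<v<1$, then
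$$\sup_K|p|\le\Big(\frac{1+v^{1/(2d)}}{1-v^{1/(2d)}}\Big)^k\sup_E|p|\le\Big(\frac{4d}{1-v}\Big)^k\sup_E|p|. \tag{7}$$
- Nazarov, Sodin and Volberg [15]: for $j\ge1$,
$$\rho\{|p|>(Cj)^k\}\le\rho\{|p|>1\}^j. \tag{8}$$

**Lemma 3.** *For each $b>0$ there is a constant $C(b)$ such that every $p\in\mathbb P_k$ with $\rho\{|p|>1\}\le e^{-b\delta}$ satisfies $\|p\|_{L^4}\le C(b)^k$. In particular, $\|p\|_{L^4}\le C^k\|p\|$ on $\mathbb P_k$.*

**Proof:** If $d\le k$, use (7). If $k\le d$, then (8) gives
$$\int p^4\,d\rho\le\sum_{j\ge0}(C(j+1))^{4k}e^{-bkj}\le\Big(\sum_{j\ge0}C^4(j+1)^4e^{-bj}\Big)^k.$$
The last assertion follows from $\rho\{|p|>e^k\|p\|\}\le e^{-2k}$. ∎

### 3.2 A balanced weight

Let $\rho_1$ be the uniform probability measure on $[-1,1]$. The next construction is a triangular variant of the variational arguments for radial isotropic position [16] and balanced metrics [17].

**Lemma 4.** *Let $\tau_0\ge\dots\ge\tau_{\bar k}>0$ have sum $1$. There are a positive continuous weight $w$ and polynomials $P_\nu$ of degree $\nu$ such that the functions $\varphi_\nu=\sqrt w\,P_\nu$, $0\le\nu\le\bar k$, are orthonormal in $L^2(\rho_1)$ and*
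$$\sum_\nu\tau_\nu\varphi_\nu(y)^2=1,\qquad y\in[-1,1]. \tag{9}$$
*If $w$ is scaled so that $\int\ln w\,d\rho_1=0$, the leading coefficients $\alpha_\nu$ of the $P_\nu$ satisfy $\sum_\nu\tau_\nu\ln|\alpha_\nu|\ge0$. Finally, the sums $\sigma_N=\sum_{\nu<N}\varphi_\nu^2$ satisfy*
$$\sigma_N\le1/\tau_N,\qquad \sigma_{N+M}\ge cM\tau_N\sigma_N\qquad(N,M\geq 1,\ N+M\le\bar k). \tag{10}$$

**Proof:** On nonzero families $(P_\nu)$ with $\deg P_\nu\le\nu$, consider the scale-invariant functional
$$\mathcal F=\sum_\nu\tau_\nu\ln\alpha_\nu^2-\int\ln\Big(\sum_\nu\tau_\nu P_\nu^2\Big)d\rho_1,$$
where $\alpha_\nu$ is the coefficient of $y^\nu$ in $P_\nu$. On the unit sphere of the coefficients, the integrands are uniformly integrable by (7). The integral is therefore continuous, and $\mathcal F$ attains its maximum.

The monomials give $\mathcal F\ge0$, so all $\alpha_\nu$ are nonzero at a maximizer. Put $w=1/\sum_\nu\tau_\nu P_\nu^2$. Differentiating along $P_\nu+\varepsilon P_\mu$ with $\mu\le\nu$ gives $\int P_\nu P_\mu w\,d\rho_1=\delta_{\mu\nu}$. This proves everything except (10).

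The first bound in (10) follows from (9). For the second, fix $y$. Choose $p$ of degree less than $N$ with $\int p^2w\,d\rho_1=1$ and $p(y)^2w(y)=\sigma_N(y)$. Then $p^2w\le\sigma_N\le1/\tau_N$ everywhere.

By the classical bound on the Legendre Christoffel function, there is a polynomial $F$ of degree less than $M$ with $F(y)=1$ and $\int F^2d\rho_1\le C/M$. Hence
$$\sigma_{N+M}(y)\ge\frac{p(y)^2w(y)}{\int p^2F^2w\,d\rho_1}\ge cM\tau_N\sigma_N(y).\qquad∎$$

The exactness of (9) is essential, since any constant factor would be raised to the power $d$.

**Proposition 1.** *For all $d,k\ge1$ there are a positive weight $W$ on $\Gamma$ and a basis $(P_\nu)_{\nu\in\Lambda}$ of $\mathbb P_k$ such that $\psi=\sqrt W(P_\nu)_{\nu\in\Lambda}$ satisfies $\int\psi\psi^Td\rho=I$ and the following.*

1. *$\|p\|^2\le C^k\int p^2W\,d\rho$ for all $p\in\mathbb P_k$.*
2. *There is a set $\Omega$ on which $|\psi|^2\le Cm$ and $W\le C^k$, with $\int_{\Gamma\setminus\Omega}|\psi|^2d\rho\le Ce^{-c\delta}m$.*
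3. *$\iint\langle\psi(y),\psi(y')\rangle^4\,d\rho(y)\,d\rho(y')\le Ce^{-c\delta}m^3$.*

**Proof:** Put $q=k/d$, $Q=\lceil q\rceil$ and $t=q/(1+q)$, so that $t^Q\le1/2$. Apply Lemma 4 with $\tau_\nu$ proportional to $t^\nu$. Take $\bar k\ge\max\{k,Q\}$ larger than all the indices used below; no constant depends on this choice. Then
$$\frac{t^\nu}{1+q}\le\tau_\nu\le\min\Big\{1,\frac2{1+q}\Big\}\,t^\nu. \tag{11}$$

Let $W(y)=\prod_jw(y_j)$, and define $P_\nu$, $\varphi_\nu$, $\tau_\nu$ for multi-indices by taking products. Stirling's formula gives
$$m_*:=(1+q)^dt^{-k}=\frac{(k+d)^{k+d}}{k^kd^d}\le C\sqrt\delta\,m.$$
By (11), $m_*\tau_\nu\ge t^{|\nu|-k}\ge1$ on $\Lambda$. Thus $|\psi|^2\le m_*$ everywhere, and $m\le m_*$.

*Removing the factor $\sqrt\delta$.* Given $y$, let $\xi_1,\dots,\xi_d$ be independent, with $\Pr(\xi_j=\nu)=\tau_\nu\varphi_\nu(y_j)^2$. Write $|\xi|=\sum_j\xi_j$ and $\mathcal Q(Z)=\sup_a\Pr(a\le Z<a+Q)$. Summing over windows of length $Q$, we find
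$$|\psi(y)|^2\le m_*\,\mathbb E\big(t^{k-|\xi|}\mathbf 1_{|\xi|\le k}\big)\le2m_*\,\mathcal Q(|\xi|).$$
The Kolmogorov–Rogozin inequality [18] states that
$$\mathcal Q(|\xi|)\le C\Big(\sum_j\big(1-\mathcal Q(\xi_j)\big)\Big)^{-1/2}.$$

We shall find a set $Y\subset[-1,1]$ such that
$$\rho_1(Y)\ge c,\qquad 1-\mathcal Q(\xi_j)\ge c\,\delta/d\quad\text{whenever }y_j\in Y. \tag{12}$$
By Chernoff's bound, at least $cd$ coordinates of $y$ lie in $Y$ outside a set of measure $e^{-cd}$. For such $y$ we have $|\psi(y)|^2\le Cm$. Since $|\psi|^2\le C\sqrt\delta\,m$ everywhere, item 2 follows once we also know that
$$\rho\{W>C^k\}\le e^{-d}. \tag{13}$$

It remains to prove (12), (13) and items 1 and 3. We distinguish two cases, separated by an absolute constant $q_0\le1/512$ that is fixed in the first case.

**Case $q\le q_0$.** Here $Q=1$ and $\delta=k$. Scale $w$ so that $P_0=1$. Then $w=\varphi_0^2\le1+q$ and $\int w\,d\rho_1=1$. Hence $w\ge1/2$ on a set of measure at least $1/2$, and $\rho_1\{|P_\nu|\le3\}\ge1/2-2/9>1/4$.

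By (7), $\|P_\nu\|_\infty\le3\cdot16^\nu$. Therefore $1/w\le1+9\sum_{\nu\ge1}(256q)^\nu\le1+Cq$, and
$$e^{-Ck}\le W\le e^k.$$
This gives item 1 and (13).

We also have $\varphi_0^2\ge c$, $\varphi_1^2\le C$ and $\int\varphi_1^2d\rho_1=1$. The set $Y=\{\varphi_1^2\ge1/2\}$ thus has measure at least $c$. On it, $\Pr(\xi_j=0)\ge c$ and $\Pr(\xi_j=1)\ge cq$. This is (12).

Finally, $\langle\psi(y),\psi(\cdot)\rangle=\sqrt W\,p$ for some $p\in\mathbb P_k$ with $\int p^2Wd\rho\le m_*$. By Lemma 3, the integral in item 3 is at most $C^km^2$, where $C$ does not depend on $q_0$. Since $m\ge q^{-k}$, a sufficiently small $q_0$ makes this at most $e^{-k}m^3$.

**Case $q>q_0$.** Here $Qd\le Ck$. By (11), for every integer $A\ge0$,
$$c(A)/Q\le\tau_{AQ}\le2^{1-A}/Q, \tag{14}$$
where $c(A)>0$ depends only on $A$. Scale $w$ so that $\int\ln w\,d\rho_1=0$.

*Proof of item 1.* For $z\in\mathbb C$, considering $|z|\le2$ and $|z|>2$ separately gives
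$$1\le\sup_{|y|\le1}|y-z|\le9\exp\int\ln|y-z|\,d\rho_1(y).$$
Factor the univariate polynomial $P_\nu$ and use $\tau_\nu P_\nu^2\le1/w$. This yields
$$\max\{|\alpha_\nu|,\|P_\nu\|_\infty\}\le9^\nu\tau_\nu^{-1/2}. \tag{15}$$
For $p=\sum_{\nu\in\Lambda}\beta_\nu P_\nu$ we obtain $\|p\|^2\le81^km\,m_*|\beta|^2$. Item 1 follows, since $m\le m_*\le2^{k+d}\le C^k$.

*Proof of (13).* By (15), the numbers $b_\nu=\nu\ln9-\ln(\sqrt{\tau_\nu}|\alpha_\nu|)$ are nonnegative. The law $\tau$ has mean at most $q$ and entropy at most $\ln(1+q)+1\le2Q$. Lemma 4 therefore gives $\sum_\nu\tau_\nu b_\nu\le4Q$.

Since $\sum_{\nu<Q}\tau_\nu\ge1/2$, some $\nu<Q$ has $b_\nu\le8Q$. If $z_1,\dots,z_\nu$ are the roots of this $P_\nu$, then
$$w(y)\le e^{16Q}\prod_i|y-z_i|^{-2}.$$
Hölder's inequality and $\int|y-z|^{-1/2}d\rho_1\le2$ give $\int w^{1/(4Q)}d\rho_1\le2e^4\le e^5$. By Markov's inequality, $\rho\{W>e^{24Qd}\}\le e^{-d}$.

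*Proof of (12).* The function $\sigma_Q$ has mean $Q$ and is bounded by $CQ$. Thus $Y=\{\sigma_Q\ge Q/2\}$ has measure at least $c$.

We have $\sigma_{2Q}\le CQ$. By (10) and (14), there is an absolute integer $A$ such that $\sigma_{AQ}\ge\sigma_{2Q}+Q$ on $Y$. For $y_j\in Y$, each of the events $\xi_j<Q$ and $\xi_j\ge2Q$ then has probability at least $c$. A window of length $Q$ misses one of them.

*Proof of item 3.* In one variable, let
$$H(y,y')=\sum_\nu\tau_\nu\varphi_\nu(y)\varphi_\nu(y').$$
This is the inner product of the unit vectors $U(y)=(\sqrt{\tau_\nu}\varphi_\nu(y))_\nu$ and $U(y')$. Put $\varepsilon=1/(2e^2)$. We claim that, for some absolute integer $r\ge2$,
$$\int H(y,y')^{2r}d\rho_1(y')\le\varepsilon/Q,\qquad y\in[-1,1]. \tag{16}$$

Choose an absolute multiple $N$ of $Q$ with $\tau_N\le\varepsilon/(2Q)$. If $\sigma_N(y)\le\varepsilon Q/8$, then
$$\int H^2d\rho_1(y')=\sum_\nu\tau_\nu^2\varphi_\nu(y)^2\le\tau_0^2\sigma_N(y)+\tau_N\le\varepsilon/Q,$$
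and (16) holds because $|H|\le1$.

Otherwise, (10) provides an absolute multiple $M$ of $Q$ with $\sigma_M(y)\ge8Q/\varepsilon$. Set $\eta^2=\tau_M\sigma_M(y)/4$, so that $\eta\ge c$ by (14). If $|H(y,y')|\ge1-\eta^2/2$, then $U(y')$ is within distance $\eta$ of $\pm U(y)$. Consequently
$$\Big|\sum_{\nu<M}\varphi_\nu(y)\varphi_\nu(y')\Big|\ge\sigma_M(y)-\eta\sqrt{\sigma_M(y)/\tau_M}=\sigma_M(y)/2.$$
The square of this sum has integral $\sigma_M(y)$ in $y'$. Such $y'$ therefore have measure at most $4/\sigma_M(y)\le\varepsilon/(2Q)$. The other $y'$ contribute at most $(1-\eta^2/2)^{2r-2}\tau_0$, which is at most $\varepsilon/(2Q)$ for $r$ large. This proves (16).

Now let $K(y,y')=\langle\psi(y),\psi(y')\rangle$ and $\widetilde K(y,y')=m_*\prod_jH(y_j,y'_j)$. As kernels, $0\preceq K\preceq\widetilde K$, because $m_*\tau_\nu\ge1$ on $\Lambda$. By the Schur product theorem, the pointwise powers satisfy $0\preceq K^r\preceq\widetilde K^r$. Comparing Hilbert–Schmidt norms and using $m_*\le(2eQ)^d$, we get
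$$\iint K^{2r}\le m_*^{2r}(\varepsilon/Q)^d\le m_*^{2r-1}e^{-d}.$$
Also $\iint K^2=m\le m_*$. Hölder's inequality gives $\iint K^4\le m_*^3e^{-d/(r-1)}\le Ce^{-c\delta}m^3$. ∎

### 3.3 The dimension-independent estimate

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that, for all $d,k\ge1$ and $n\ge C_0m$,*
$$\mathbb E(S^4)=\mathbb E\big(\lambda_{\min}(\mathbf G)^{-2}\big)\le e^{Ck}.$$

**Proof:** By (5) we may take $n=2N$ and $N=Am$, where $A$ is a large absolute integer, chosen last. With $c$ as in Proposition 1, put
$$c_1=\min\{c/14,\ (\ln2)/8\},\qquad v=e^{-c_1\delta/2},\qquad\lambda=\lambda_0v^2.$$
The small constant $\lambda_0$ is chosen below, independently of $A$.

*The first $N$ points.* For $A$ large, Proposition 1 shows that $x_i=\mathbf 1_\Omega(y^i)\psi(y^i)$ satisfies the assumptions of Lemma 2. Let $V\subset\mathbb P_k$ correspond, in the basis $(P_\nu)$, to the eigenvalues of $\mathbf A$ in $[0,\lambda]$. With probability at least $1-e^{-2\lambda^2N}$, we have $\dim V\le7\lambda N$.

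Decompose the coefficient vector of $p\in\mathbb P_k$ orthogonally as $\beta=\beta'+\beta''$, so that $p=p'+p''$ with $p''\in V$. Items 1 and 2 give
$$\|p'\|^2\le C^k|\beta'|^2\le C^k\lambda^{-1}\beta^T\mathbf A\beta\le C^k\|p\|_n^2. \tag{17}$$

*The last $N$ points.* These points are independent of $V$, and we follow the small-ball method [19]. We use two standard bounds [13]:

- On a class of sets of VC dimension $D$, the expected uniform deviation of the empirical measure is at most $C\sqrt{D/N}$.
- A supremum of empirical means of $[0,1]$-valued functions, centered or not, exceeds its expectation by $\varepsilon$ with probability at most $e^{-2\varepsilon^2N}$.

The sets $\{|f|>1\}$ with $f\in V$ are unions of two half-spaces in $\dim V$ features, so their VC dimension is at most $C\dim V$. Choose $\lambda_0$ so that the expected deviation is at most $v/8$. By Lemma 3, every nonzero $f\in\mathbb P_k$ satisfies $\rho\{|f|>C^{-k}\|f\|\}>v$. With probability at least $1-e^{-cv^2N}$, therefore,
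$$\#\{i>N:\ |f(y^i)|\ge C^{-k}\|f\|\}\ge3vN/4,\qquad f\in V. \tag{18}$$

Next put $\chi(z)=\min\{v|z|/20,1\}$. The Rademacher average of the $L^2$ unit ball of $\mathbb P_k$ is at most $\sqrt{m/N}$. Symmetrization and contraction [13] give
$$\mathbb E\sup_{f\in\mathbb P_k,\ \|f\|\le1}\frac1N\sum_{i>N}\chi(f(y^i))\le\frac v{20}\big(1+4\sqrt{m/N}\big)\le\frac v4.$$
With probability at least $1-e^{-cv^2N}$, it follows that
$$\#\{i>N:\ |f(y^i)|>20\|f\|/v\}\le vN/2,\qquad f\in\mathbb P_k. \tag{19}$$

Apply (18) to $p''$ and (19) to $p'$. At least $vN/4$ sample points satisfy
$$|p(y^i)|\ge C^{-k}\|p''\|-20\|p'\|/v.$$
Together with (17), this gives $\|p\|\le C^k\|p\|_n$ for all $p\in\mathbb P_k$. Since $v^4\ge2^{-\delta/4}$, we have shown that
$$\Pr(S>C^k)\le3\exp\big(-cA\,2^{-\delta/4}m\big)\le3\exp\big(-cAk\ln(2d)\big), \tag{20}$$
with $c$ independent of $A$. For the last inequality, use $m=\max\{k,d\}+1$ when $\delta=1$. When $\delta\ge2$, use $2^{-\delta/4}m\ge m^{3/4}$ and $m\ge\max\{k,d\}^2/2$.

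*The exceptional event.* For $z\ge1$, apply Lemma 1 to $\mathbb P_k$ with $1-\varepsilon=z^{-1/k}/4$, and then (7). For $A\ge16$ we obtain
$$\Pr\big(S>m\sqrt n\,(16d)^kz\big)\le2^n(4z^{1/k})^{-n/2}\le z^{-16}.$$
As $m\le(2d)^k$, this gives $\mathbb E(S^8)\le A^4(2d)^{Ck}$, with $C$ independent of $A$. By (20) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $2A^2$ to $\mathbb E(S^4)$ once $A$ is large enough. ∎

## 4 Dependence on the oversampling ratio

The next result is a multivariate, random counterpart of the Coppersmith–Rivlin estimate.

**Theorem 2.** *Let $d,k\ge1$, $n\ge m$ and $s=(m/n)^{1/d}$. Then*
$$\Pr\Big(S\ge\frac{e^{cks}}{2m}\Big)\ge1-e^{-1-cks}. \tag{21}$$
*If $n\ge C_0m$, then*
$$\mathbb E(S^2)\le n^{C_1}e^{C_1ks}. \tag{22}$$
*The constants $c$ and $C_1\geq1$ are absolute.*

**Proof of (21):** Put $J=\lceil256e^4/s\rceil$, $D=\lfloor k/(2J)\rfloor$ and $M=\binom{D+d}d$. Since $D+d\ge(k+d)/(2J)$ and $m\le(e(k+d)/d)^d$, we have $M\ge m(2eJ)^{-d}$.

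Let $x(y)=\frac1d\sum_j(1-y_j)$. The volume formula for a simplex gives $\rho\{x\le r\}\le(2r)^d$. The number of sample points in $\{x\le64J^{-2}\}$ therefore has mean at most
$$n(128J^{-2})^d\le e^{-3}M.$$
By Chernoff's bound, this number is less than $M$ with probability at least $1-e^{-2M}$.

On this event, some nonzero $f\in\mathbb P_D$ vanishes at all those points. Normalize it so that $\sup|f|=1$ on $\Gamma\cap\{x\le J^{-2}\}$. Applying (7) on segments issued from $(1,\dots,1)$ gives $|f|\le(4J^2x)^D$ where $x\ge J^{-2}$.

With $T_J$ the Chebyshev polynomial, set
$$F(x)=\frac{1-T_J(1-x)}{J^2x}.$$
This polynomial has degree $J-1$ and satisfies $0\le F\le2/(J^2x)$ on $(0,2]$. Since $T_J'(1)=J^2$ and $|T_J''|\le J^4/3$, we also have $F\ge5/6$ on $[0,J^{-2}]$.

The polynomial $p=f\,F(x)^{2D}$ belongs to $\mathbb P_k$, and $\|p\|_\infty\ge2^{-D}$. At each sample point it either vanishes or is bounded by $(16/(J^2x))^D\le4^{-D}$. Lemma 1 of [1] gives $\|p\|_\infty\le m\|p\|$, so $S\ge2^D/m$. Since $M\ge D+1\ge\max\{1,cks\}$, this proves (21).

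**Proof of (22):** We first establish a tail bound. For each $A\ge1$ there is a constant $C(A)$ such that
$$\Pr(S>\sqrt n\,24^D)\le e^{-AD} \tag{23}$$
for every integer $D$ with $\max\{d,\ \log_2n,\ C(A)ks\}\le D\le k$.

Write $y_j=\cos\theta_j$, and divide $[0,\pi]^d$ into cubes of side $\pi/J$, where now $J=\lceil158k/D\rceil$. For $p\in\mathbb P_k$, set $T(\theta)=p(\cos\theta_1,\dots,\cos\theta_d)$.

Let $\theta$ lie in a cube with center $\theta^0$. The function $z\mapsto T(\theta^0+z(\theta-\theta^0))$ has exponential type at most $k\pi/(2J)$ and is bounded by $\|p\|_\infty$ on the real line. It is thus bounded by $e^D\|p\|_\infty$ on $|z|=100$. By Cauchy's estimates, the Taylor polynomial $f$ of $T$ at $\theta^0$, of total degree $D$, satisfies
$$|T-f|\le12^{-D}\|p\|_\infty/99\quad\text{on the cube}. \tag{24}$$

Identify the cube with $[0,1]^d$, and let $\mu$ be the conditional law of a sample point in it. Its density is a product of nonnegative concave functions with mean one, each at least $\min\{x,1-x\}$. The density to the power $-1/2$ therefore has integral at most $8^{d/2}$. By Hölder's inequality, a set of $\mu$-measure at most $2^{-9d}$ has relative volume at most $4^{-d}$.

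The polynomials of degree at most $D$ in $\theta$ form a space of dimension $M=\binom{D+d}d$, with $D\le M\le\min\{4^D,(2eD/d)^d\}$. Each cube has probability at least $J^{-2d}$. Since $m\ge(k/d)^d$,
$$nJ^{-2d}\ge\Big(\frac Dd\Big)^d\Big(\frac D{159^2ks}\Big)^d\ge L^dM,$$
where $L$ can be made as large as we wish through $C(A)$.

With probability at least $1-e^{-L^dM/8}$, a given cube contains at least $N=\lceil L^dM/2\rceil$ sample points. Apply Lemma 1 to the first $N$ of them, with $\varepsilon=2^{-9d}$. Its failure probability is at most
$$(eN/M)^M\exp\big(-2^{-9d}(N-M)\big).$$
For $L$ large in terms of $A$ alone, the two failure probabilities sum to at most $e^{-(A+1)M}$.

There are $J^d\le n\le2^D$ cubes. By (7) with $v=4^{-d}$, the following holds with probability at least $1-e^{-AD}$. On every cube, each polynomial of degree at most $D$ is bounded by $3^DM\le12^D$ times its largest modulus at the sample points in that cube. With (24), we obtain
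$$\|p\|_\infty\le2\cdot12^D\max_i|p(y^i)|,$$
which proves (23).

Now fix a large absolute $A$ and let $D_0=\lceil\max\{\log_2n,\ C(A)ks\}\rceil$. If $D_0\ge k$, Theorem 1 gives (22). Otherwise $\delta\le\log_2n<k$, so $d=\delta\le D_0$, and (23) applies for $D_0\le D\le k$. Hence
$$\mathbb E(S^2)\le n\,24^{2D_0}+\sum_{D=D_0}^{k-1}n\,24^{2D+2}e^{-AD}+\mathbb E(S^4)^{1/2}e^{-Ak/2}.$$
By Theorem 1, the right side is at most $Cn\,24^{2D_0}$ for $A$ large. This gives (22). ∎

Since $\ln m\le d\ln(e(1+k/d))$, the bound (21) shows that a fixed ratio $n/m$ leads to exponential growth of $S$ once $k/d$ is large. Linear scaling therefore does not give a bounded stability constant, and the exponential form of Theorem 1 cannot be improved.

## 5 Convergence for elliptic PDEs with random inclusions

We return to the class $\mathcal U_g$, with exact evaluations. Put
$$\hat g=\min\{g,1\},\qquad\mathcal E(n,k):=\mathbb E\Big(\sup_{u\in\mathcal U_g}\|u-\Pi_k^nu\|^2\Big).$$

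**Theorem 3.** *There are absolute constants $g_0,C_2,C,c$ such that the following holds for all $d\ge1$ and $g>0$. Suppose that either*

- *(a) $g\ge g_0$ and $n\ge C_0m$, or*
- *(b) $n\ge(C_2/\hat g)^d\,m$.*

*Then*
$$\mathcal E(n,k)\le(2/\hat g)^{Cd}\,e^{-g(k+1)/2}. \tag{25}$$
*Given $n\ge1$, let $k$ be the largest degree satisfying (b), or $k=0$ if there is none. Then*
$$\mathcal E(n,k)\le(2/\hat g)^{Cd}\,e^{gd/2}\exp\big(-c\,g\hat g\,d\,n^{1/d}\big). \tag{26}$$
*Conversely, if $X\ne\{0\}$, every reconstruction from the values at any $n$ points has worst-case error at least $\exp(-g\,d\,n^{1/d})$ on $\mathcal U_g$.*

**Proof:** We have $\|L_\nu\|_\infty\le\prod_j(\nu_j+1)$. Truncating the Legendre series of $u\in\mathcal U_g$ at degree $k$ therefore gives a uniform error at most
$$e^{-g(k+1)/2}(1-e^{-g/2})^{-2d}\le e^{-g(k+1)/2}(4/\hat g)^{2d}.$$
By (4), it suffices to prove that $\mathbb E(S^2)\le(2/\hat g)^{Cd}e^{gk/2}$. For $k=0$ this holds for every $n$, since $S=1$. Under (a) it follows from Theorem 1.

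Under (b), take $C_2=\max\{C_0,4C_1\}$ and $n_0=\lceil(C_2/\hat g)^dm\rceil$. By (5) and (22),
$$\mathbb E(S^2)\le2n_0^{C_1}e^{gk/4}.$$
For $0<\varepsilon\le1$ we have $m\le\sum_\nu e^{\varepsilon(k-|\nu|)}\le e^{\varepsilon k}(2/\varepsilon)^d$. Taking $\varepsilon=\hat g/(4C_1)$ gives $n_0^{C_1}\le(2/\hat g)^{Cd}e^{gk/4}$. This proves (25).

For (26), the degree $k+1$ violates (b). Hence
$$n<\Big(\frac{C_2\,e\,(k+1+d)}{\hat g\,d}\Big)^d,$$
so $k+1\ge c\,\hat g\,d\,n^{1/d}-d$. We insert this in (25).

For the converse, take $k=\lfloor dn^{1/d}\rfloor$. Then $m\ge(1+k/d)^d>n$, so some $p\in\mathbb P_k$ with $\|p\|=e^{-gk}$ vanishes at the $n$ points. For a unit vector $x\in X$, the functions $\pm px$ belong to $\mathcal U_g$ and give the same data. One of them is reconstructed with error at least $e^{-gk}$. ∎

We compare Theorem 3 with Theorem 2 of [1].

- The exponent $n^{1/(2d+1)}$ becomes $n^{1/d}$, for the same sampling measure and the same unweighted method. The bound holds for every $n$ and is uniform over $\mathcal U_g$.
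- No truncation is needed. The truncation in [1] is a pointwise projection onto a ball containing $u(y)$, so our upper bounds also hold for that estimator.
- For $g\ge1$ and $n\ge C^d$, the prefactor in (26) can be absorbed. The exponent $g\,d\,n^{1/d}$ is then optimal on $\mathcal U_g$ up to an absolute factor, among all point sets and reconstructions. For $g<1$, the upper and lower exponents differ by a factor of order $g$.
- In case (a), neither the oversampling ratio nor the required decay depends on the number of inclusions.

## 6 Conclusion

In total degree spaces, $C_0m$ uniform samples give a stability constant that grows at most like $e^{Ck}$, with $C_0$ and $C$ independent of the dimension. Exponential growth does occur, but sufficiently fast exponential decay of the Legendre coefficients outweighs it. This gives a rigorous mechanism for the convergence under linear scaling observed in [1].

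The convergence results concern exact evaluations, and errors in the data may be amplified by $S$. We have not computed $C_0$ and $g_0$, so the results do not certify the particular values $n=3m$ and $g=1.9$ used in [1]. Whether Theorem 1 holds for every downward closed set, with $k$ its maximal total degree, is left open.
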